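\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathsf E}
\newcommand{\clE}{\mathcal E}
\newcommand{\clF}{\mathcal F}
\newcommand{\clS}{\mathcal S}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Pathwise Contracting Sensitivities\\ for Differential TD Learning in Analytic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential TD learning estimates the gradient of a value function using the derivative of the state with respect to its initial condition. Its theory requires this sensitivity process to be stable. Already for a double well, the eligibility vector can have infinite variance.

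It is shown here that finitely many higher derivatives remove the instability. The setting is a geometrically ergodic diffusion with additive, possibly degenerate, noise. The drift is analytic in a strip and satisfies a growth condition. It contracts outside a ball, and inside the ball it contracts in any directions that the noise does not force. Reversibility is not assumed. For such a model the gradient extends to a finite vector of differential operators whose sensitivity process solves a linear ODE and contracts exponentially \emph{along every sample path}.

The resulting least-squares algorithm is consistent, with asymptotic covariance bounded over all discount rates, including the average-cost case. For costs that are analytic with polynomial growth in a strip, this covariance can be brought arbitrarily close to that of a regression on the true gradient of the value function. No bound is obtained on the number of derivatives required.
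\end{abstract}

\section{Introduction}

The model in this paper is the diffusion on $\R^d$,
\begin{equation}
dX(t)=a(X(t))\,dt+\sigma\,dW(t),
\label{e:SDE}
\end{equation}
in which $W$ is a standard Brownian motion and $\sigma$ is a constant matrix. With $Q=\sigma\sigma^T$, its generator is $L=\frac12\sum Q_{ij}\partial_i\partial_j+a\cdot\nabla$. Its semigroup is $\{P^t\}$, and $a'$ denotes the Jacobian of the drift. The chain rule gives
\begin{equation}
\nabla Lf=L\nabla f+a'^T\nabla f,\qquad
\nabla P^tf(x)=\E_x[\clS_0^T(t)\nabla f(X(t))],
\label{e:first}
\end{equation}
where $\frac d{dt}\clS_0=a'(X)\clS_0$ and $\clS_0(0)=I$.

\subsection{Value functions and differential TD-learning}

Given a cost $c$, a discount rate $\gamma\ge0$, and the invariant law $\pi$, put
\begin{equation}
h_\gamma=\int_0^\infty e^{-\gamma t}\bigl(P^tc-\pi(c)\bigr)\,dt .
\label{e:h}
\end{equation}
For $\gamma>0$ this is the discounted cost up to a constant, and $h_0$ solves Poisson's equation.

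Devraj and Meyn \cite{DM} used \eqref{e:first} to approximate $\nabla h_\gamma$ from a single trajectory; see also \cite{DKM1}. They sought a consistent recursion that needs no regeneration and whose variance stays bounded as discounting is removed. Their convergence proof assumes that the sensitivity process is absolutely summable in mean, a hypothesis they relate to a negative Lyapunov exponent.

\subsection{Unstable sensitivities}

Under drift and density conditions, the \emph{expectation} in the discrete-time analog of \eqref{e:first} decays geometrically \cite{DKM2}. An algorithm sees a sample of $\clS_0$, however, and this need not be small. Sufficient conditions for second-moment bounds are given in \cite{AJLR}, and general moments are studied in \cite{M2}. For a gradient drift with nondegenerate noise, a rate of decay valid for all moments at once requires a uniformly convex potential \cite[Prop.~4]{M2}.

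One remedy is to damp $\clS_0$ and compensate with a likelihood ratio. The cost is a variance that grows with the horizon \cite{FG}, or a truncation window \cite{Ni}.

Another is to change the gradient. Weighted gradients give the exact spectral gap in one dimension \cite{CW}, as well as higher eigenvalues \cite{BJ}. For reversible diffusions in higher dimension they give lower bounds \cite{ABJ}. The weight adds a first-order term to the generator, so the resulting Feynman--Kac formula concerns modified dynamics. Commutators with general linear operators appear as sufficient conditions in the extension \cite{M1} of the Bakry--\'Emery calculus \cite{BE}. Strong gradient bounds for non-convex Langevin diffusions are obtained in \cite{U}. These last are inequalities for the semigroup, whereas a TD algorithm needs a recursion along the observed path.

\subsection{Higher-order differential TD-learning}

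The approach here is to keep the form of \eqref{e:first} and enlarge the gradient. We look for a vector $D$ of differential operators, containing $\nabla$, such that
\[
DLf=LDf+A^TDf,
\]
with the matrices $A(x)$ uniformly contracting. The results are as follows. The first two are subject to Assumptions A1 and A2 of Section~\ref{s:model}: analyticity and growth conditions, contraction at infinity and in unforced directions, and geometric ergodicity.
\begin{enumerate}
\item Such a pair $(D,A)$ exists (Theorem~\ref{t:main}). Its rate can be any number below both the ergodic rate and the contraction rate $\delta$ in A1. No pair can exceed the ergodic rate. When the noise is nondegenerate, the drift may expand as strongly as one likes on a bounded set.
\item The associated LSTD algorithm is consistent and satisfies a Central Limit Theorem, with covariance bounded over $\gamma\ge0$ (Theorem~\ref{t:LSTD}). If the cost is analytic with polynomial growth in a strip, the excess variance caused by not knowing $\nabla h_\gamma$ can be made arbitrarily small (Theorem~\ref{t:oracle}).
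\item For nondegenerate noise, contracting pairs exist for an open dense set of the smooth drifts that have bounded derivatives and contract at infinity (Proposition~\ref{t:generic}).
\end{enumerate}

These are existence results. The operator $D$ depends on the model through finitely many transition laws, and its order may be large. General discrete-time models and state-dependent noise are not treated.

Section~\ref{s:rep} states the representation and Section~\ref{s:TD} analyzes the algorithm. The construction is in Section~\ref{s:con}. Section~\ref{s:ex} gives a double well for which two derivatives suffice, and Section~\ref{s:end} concludes.

\section{Representations and approximations}
\label{s:rep}

\subsection{Markovian model and problem formulation}
\label{s:model}

On $\C^d$, the Hermitian product is written $\langle\cdot,\cdot\rangle$ and the bilinear product is written with a dot.

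\medskip\noindent\textbf{Assumption A1:}
The drift extends holomorphically to a strip $\{z\in\C^d:|\im z|<\eta_0\}$. There are $p\ge0$ and positive constants $\delta,c_0,C_0,r_0$ such that, for $z$ in the strip and $\xi\in\C^d$,
\begin{description}
\item[A1.1:] $\re\langle a'(z)\xi,\xi\rangle\le-\delta|\xi|^2+C_0\mathbf 1\{|z|<r_0\}\langle Q\xi,\xi\rangle$.
\item[A1.2:] $\|a'(z)\|\le C_0(1+|z|)^p$, and $\re\langle a'(z)\xi,\xi\rangle\le-c_0|z|^p|\xi|^2$ when $|z|\ge r_0$.
\end{description}

Suppose $Q>0$. Then A1.1 places no sign condition on $a'$ inside the ball. For example, let $a(x)$ be $-\eps|x|^{2n}x$ plus any polynomial field of degree at most $2n$, with $\eps>0$ and $n\ge1$. Then A1 holds with \emph{every} $\delta>0$. This covers the quartic double well, and the Lorenz system with a weak cubic damping.

For singular $Q$, A1.1 asks that the noise force the unstable directions, as in \cite{HM}. An example is $a(x)=Hx+\sigma g(x)$, with $H$ Hurwitz and $g$ holomorphic in a strip, where $g'$ is bounded and vanishes at infinity. It satisfies A1 after a linear change of coordinates.

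Let $\clE$ be the class of smooth functions on $\R^d$ for which each derivative, including that of order zero, has a bound $Ce^{C|x|}$. The \emph{ergodic rate} is
\[
\rho_*=\sup\Bigl\{r\ge0:\ \sup_{t\ge0}e^{rt}|P^tf(x)-P^tf(0)|<\infty\ \text{ for all }f\in\clE,\ x\in\R^d\Bigr\}.
\]

\noindent\textbf{Assumption A2:} $\rho_*>0$.
\medskip

Some standard consequences will be used freely. Put $\Lambda=C_0\|Q\|$. Under A1,
\[
\re\langle a'(z)\xi,\xi\rangle\le(\Lambda-\delta)|\xi|^2,\qquad x\cdot a(x)\le-\tfrac12\delta|x|^2+C,
\]
and all derivatives of $a$ have polynomial growth on $\R^d$. Hence $\sup_tP^tv\le Cv$ for $v=(1+|x|)^n$, for $v=e^{n|x|}$, and for $v=e^{\eps|x|^2}$ with $\eps$ small. There is an invariant law $\pi$ that integrates these functions. Differentiating the flow shows that for $f\in\clE$ we have $P^tf\in\clE$, with bounds locally uniform in $t$, and $\partial_tP^tf=LP^tf=P^tLf$.

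Under A2 the law $\pi$ is unique, so the stationary process is ergodic. Assumption A2 follows from $v$-uniform ergodicity with $v=e^{\eps|x|^2}$. In particular, it follows from A1 whenever $Q>0$ \cite{DMT}.

\subsection{Representation for the derivatives of a value function}

A \emph{contracting pair} of order $k$ and rate $\rho>0$ consists of an $\R^m$-valued operator $Df=\sum_{1\le|\alpha|\le k}c_\alpha(x)\partial^\alpha f$, whose first $d$ entries are $\nabla f$, and an $m\times m$ matrix function $A$. The entries of $c_\alpha$ and $A$ lie in $\clE$, and for some fixed norm $\nu$ on $\R^m$,
\begin{align}
DLf&=LDf+A^TDf &&\text{for all smooth }f,\label{e:int}\\
\nu\bigl(e^{tA(x)^T}\xi\bigr)&\le e^{-\rho t}\nu(\xi)&&\text{for all }x\in\R^d,\ \xi\in\R^m,\ t\ge0.\label{e:con}
\end{align}
Its sensitivity process solves $\frac d{dt}\clS=A(X)\clS$ with $\clS(0)=I$.

Condition \eqref{e:con} says that every $A(x)$ has logarithmic norm at most $-\rho$ for the dual norm $\nu^*$. Therefore
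\begin{equation}
\nu^*(\clS(t)\xi)\le e^{-\rho t}\nu^*(\xi)\qquad\text{for every continuous path }X.
\label{e:path}
\end{equation}

\begin{theorem}
\label{t:main}
Suppose that A1 and A2 hold, and let $0<\rho<\min(\delta,\rho_*)$. For every sufficiently large $k$ there is a contracting pair of order $k$ and rate $\rho$. The coefficients of $D$ are constant outside a compact set. The derivatives of $f$ of orders $1,\dots,k$ are linear functions of $Df$, with smooth bounded coefficients.
\end{theorem}

The proof is in Section~\ref{s:con}. The next result extends \eqref{e:first}, and shows that A2 is necessary.

\begin{proposition}
\label{t:FK}
Suppose that A1 holds and that $(D,A)$ is a contracting pair of rate $\rho$. For $f\in\clE$,
\begin{equation}
DP^tf(x)=\E_x[\clS^T(t)Df(X(t))],\qquad \nu(DP^tf)\le e^{-\rho t}P^t[\nu(Df)].
\label{e:FK}
\end{equation}
Consequently $\rho\le\rho_*$.
\end{proposition}

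\begin{proof}
By It\^o's formula and \eqref{e:int}, the process $\clS^T(s)(DP^{t-s}f)(X(s))$ is a local martingale on $[0,t]$. Its quadratic variation is integrable by \eqref{e:path} and the moment bounds. Taking expectations gives the identity, and \eqref{e:path} gives the inequality. Thus $\nabla P^tf=O(e^{-\rho t})$ locally uniformly, which implies $\rho\le\rho_*$.
\end{proof}

So under A1, a contracting pair exists if and only if A2 holds. When $0<\rho_*\le\delta$, the supremum of the available rates is exactly $\rho_*$.

Under A1 and A2, the two results give for each $j\ge1$ an integer $k$ with
\begin{equation}
|\nabla^jP^tf|\le Ce^{-\rho t}\sum_{i=1}^kP^t|\nabla^if|,\qquad f\in\clE.
\label{e:der}
\end{equation}
It follows that $h_\gamma\in\clE$ when $c\in\clE$, with bounds uniform in $\gamma\ge0$, and that $(\gamma-L)h_\gamma=c-\pi(c)$. If each derivative of $c$ of positive order is bounded, the same holds for $h_\gamma$, uniformly in $\gamma$.

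\section{Differential TD learning}
\label{s:TD}

\subsection{LSTD algorithm}

Let $\psi=(\psi_1,\dots,\psi_\ell)$ be a basis, with $d\times\ell$ gradient matrix $\nabla\psi$. As in \cite{DM}, the target is the minimizer of $\pi(|\nabla\psi\,\theta-\nabla h_\gamma|^2)$:
\[
\theta^*=M^{-1}\pi(\nabla\psi^T\nabla h_\gamma),\qquad M=\pi(\nabla\psi^T\nabla\psi).
\]
Let $J$ be the $m\times d$ matrix that embeds $\R^d$ as the first $d$ coordinates.

\medskip\noindent\textbf{Higher-order differential LSTD algorithm}
\begin{equation}
\begin{aligned}
\tfrac d{dt}\varphi(t)&=[A(X(t))-\gamma I]\varphi(t)+J\nabla\psi(X(t)),\\
\tfrac d{dt}b(t)&=\varphi^T(t)\,Dc(X(t)),\\
\tfrac d{dt}M(t)&=\nabla\psi(X(t))^T\nabla\psi(X(t)).
\end{aligned}
\label{e:alg}
\end{equation}
Here $\varphi(0)=0$, $b(0)=0$, $M(0)>0$, and the estimate is $\theta(t)=M^{-1}(t)b(t)$. The choice $(D,A)=(\nabla,a')$ gives the continuous-time algorithm of \cite{DM}.

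\begin{theorem}
\label{t:LSTD}
Suppose that A1 and A2 hold, that $c,\psi_j\in\clE$, that $M$ is invertible, and that $X(0)\sim\pi$. Let $(D,A)$ be a pair from Theorem~\ref{t:main}. Then for every $\gamma\ge0$:
\begin{enumerate}
\item[(i)] On every path, $|\varphi(t)|\le C\int_0^te^{-\rho(t-s)}|\nabla\psi(X(s))|\,ds$, with $C$ independent of $\gamma$.
\item[(ii)] $\theta(T)\to\theta^*$ a.s., and $\sqrt T(\theta(T)-\theta^*)\Rightarrow N(0,\Sigma_\gamma)$, where $\sup_{\gamma\ge0}\|\Sigma_\gamma\|<\infty$.
\item[(iii)] If each derivative of $c$ and $\psi$ of positive order is bounded, then for some $\eps>0$,
\[
\sup_{\gamma\ge0,\ T\ge1}\E\exp\bigl(\eps|b(T)-M(T)\theta^*|^2/T\bigr)<\infty .
\]
\end{enumerate}
\end{theorem}

A natural benchmark is an observer who is told $\nabla h_\gamma(X(t))$, and who uses $\frac d{dt}b=\nabla\psi^T\nabla h_\gamma$ in \eqref{e:alg}. Let $\Sigma^\circ_\gamma$ be the asymptotic covariance of this regression. It is zero when the basis spans $h_\gamma$ up to a constant.

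\begin{theorem}
\label{t:oracle}
In the setting of Theorem~\ref{t:LSTD}, suppose that $c$ extends holomorphically to a strip, with polynomial growth there. For every $\eps>0$ the pair can be chosen so that $\sup_{\gamma\ge0}\|\Sigma_\gamma-\Sigma_\gamma^\circ\|\le\eps$.
\end{theorem}

Theorem~\ref{t:oracle} uses details of the construction, and is proved in Section~\ref{s:oracle}.

\subsection{Derivation and analysis}

\begin{proof}[Proof of Theorem~\ref{t:LSTD}]
Part (i) follows from \eqref{e:path} by variation of constants. Extend $X$ to a stationary process on $\R$. The same formula, integrated from $-\infty$, defines a stationary solution $\bar\varphi$ of the first equation in \eqref{e:alg}. Each of its columns satisfies
\begin{equation}
\nu^*(\bar\varphi_j(t))\le\Psi(t):=\int_{-\infty}^te^{-\rho(t-s)}|\nabla\psi(X(s))|\,ds,
\label{e:Psi}
\end{equation}
and $\Psi(t)$ has all moments. The pair $(X,\bar\varphi)$ is ergodic, and $|\varphi(t)-\bar\varphi(t)|\le Ce^{-\rho t}\Psi(0)$.

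Write $h=h_\gamma$. By \eqref{e:int}, $(L+A^T-\gamma)Dh=-Dc$. It\^o's formula therefore gives
\[
d(\varphi^TDh)=\bigl[-\varphi^TDc+\nabla\psi^T\nabla h\bigr]dt+\varphi^T(Dh)'\sigma\,dW,
\]
where functions are evaluated at $X(t)$ and a prime denotes the Jacobian. The function $e=\nabla\psi^T(\nabla h-\nabla\psi\,\theta^*)$ has mean zero. By \eqref{e:der} there is a solution of $L\hat e=-e$ in $\clE$, with bounds uniform in $\gamma$. Applying It\^o's formula to $\hat e$ as well,
\begin{equation}
b(T)-M(T)\theta^*=\int_0^T\bigl[\varphi^T(Dh)'+\hat e'\bigr]\sigma\,dW+Y(T),
\label{e:dec}
\end{equation}
where $Y(T)=\hat e(X(0))-\hat e(X(T))-\varphi^T(T)Dh(X(T))-M(0)\theta^*$.

The integrand and $Y(T)$ have all moments, uniformly in time and in $\gamma$. By the ergodic theorem $M(T)/T\to M$ and $b(T)/T$ converges a.s. Equation \eqref{e:dec} identifies the second limit as $M\theta^*$. The quadratic variation of the martingale, divided by $T$, also converges a.s. The martingale Central Limit Theorem now gives (ii), with
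\begin{equation}
\Sigma_\gamma=M^{-1}\E[ZQZ^T]M^{-1},\qquad Z=\bar\varphi^T(0)(Dh)'(X(0))+\hat e'(X(0)).
\label{e:Sigma}
\end{equation}
The same calculation gives $\Sigma^\circ_\gamma$, with the first term of $Z$ omitted.

Under the hypothesis of (iii), $\varphi$, $Dh$, $(Dh)'$ and $\hat e'$ are bounded uniformly in $\gamma$. The martingale in \eqref{e:dec} then has quadratic variation at most $CT$, and $|Y(T)|\le C(1+|X(0)|+|X(T)|)$. Both terms have the required Gaussian tails.
\end{proof}

\section{Construction of a contracting pair}
\label{s:con}

Assumptions A1 and A2 are in force until Section~\ref{s:ext}. For an operator $T$, write $[T]=TL-LT$.

The vector $Df$ has three blocks, $(u,F,w)$. The first is $u=\nabla f$. The second collects the higher derivatives, weighted so that they contract on their own. The third approximates finitely many values of $P^tf$, which decay by ergodicity. Where the drift is unstable, $u$ is expressed through $w$. All approximation errors are controlled by $u$ and $F$, and a small-gain argument closes the loop.

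\subsection{The higher derivatives}

Given $N,\eta>0$, let $\Omega=\{z\in\C^d:|\im z|e^{N|z|}<\eta\}$. Let $H$ be the space of holomorphic functions on $\Omega$ that are real on $\R^d$ and satisfy
\[
\|F\|:=\sup_{z\in\Omega\setminus\{0\}}\frac{|F(z)|}{|z|^2e^{N|z|}}<\infty .
\]
Let $H_k$ be the quotient of $H$ by the functions that are $O(|z|^{k+1})$ at the origin, with quotient norm $\|\cdot\|_k$. It is identified with the real polynomials whose terms have degrees $2,\dots,k$.

For a vector field $g$ and a smooth function $f$, put
\begin{equation}
F(x,z)=e^{z\cdot g(x)}\bigl(f(x+z)-f(x)\bigr)-z\cdot\nabla f(x).
\label{e:F}
\end{equation}
Its Taylor polynomial at $z=0$ is an $H_k$-valued differential operator applied to $f$, also denoted $F$. The exponential factor plays the part of the Girsanov weight in coupling by change of measure \cite{ATW}. It is a function of the current state, so no stochastic integral appears.

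\begin{lemma}
\label{t:fast}
There are $g\in C_c^\infty(\R^d;\R^d)$ and $N>1+\sup|g|$ such that, for every $0<\eta\le\min(1,\eta_0/2)$ and $k\ge2$,
\[
[F]=B_xF+r(x,\cdot)\cdot u\quad\text{in }H_k .
\]
The coefficients are in $\clE$ as functions of $x$. With $C$ independent of $x$ and $k$,
\[
\|e^{tB_x}\|_k\le e^{-\delta t},\qquad \|r(x,\cdot)\cdot u\|\le C(1+|x|)^p|u| .
\]
\end{lemma}

\begin{proof}
\emph{The commutator.} Put $\Phi(x,z)=z\cdot g(x)$ and
\[
\beta=a(x+z)-a(x)-Q\nabla_x\Phi,\qquad
V=-\beta\cdot g-L_x\Phi-\tfrac12\nabla_x\Phi\cdot Q\nabla_x\Phi .
\]
Both vanish at $z=0$. Let $B_x=\beta\cdot\nabla_z+V$. For $T=e^\Phi(f(x+z)-f(x))$, the product rule gives
\[
[T]=B_xT+e^\Phi(Q\nabla_x\Phi)\cdot u .
\]
Since $F=T-z\cdot u$ and $[u]=a'^Tu$, the stated identity holds with
\[
r=a(x+z)-a(x)-a'(x)z+Vz+(e^\Phi-1)Q\nabla_x\Phi .
\]
The operator $B_x$ does not lower the order of vanishing at $z=0$, so it acts on $H_k$. The function $r$ is $O(|z|^2)$ at the origin. Its bound follows from A1.2 and Cauchy's estimate, once $g$ has compact support and $N>1+\sup|g|$.

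\emph{Choice of $g$.} At most a fraction $2r_0/|z|$ of the segment $[x,x+z]$ lies in the ball of radius $r_0$. At least half of it lies at distance $|z|/4$ or more from the origin. By A1 there are thus $r_1\ge1$ and $0<c_1\le\delta$ such that, for all real $x$ and all $z$ in the strip,
\begin{equation}
\re\langle a(x+z)-a(x),z\rangle\le-c_1|z|^{p+2}\qquad\text{when }|z|\ge r_1 .
\label{e:far}
\end{equation}
Choose $\vartheta\in C_c^\infty$ with values in $[0,1]$, equal to $1$ for $|x|\le r_0+r_1$, and such that $\Lambda|x||\nabla\vartheta(x)|\le c_1/2$. A slowly varying function of $\log|x|$ will do. Set $g(x)=C_0\vartheta(x)x$. Then
\[
\partial_z\beta=a'(x+z)-C_0\vartheta Q-C_0Q\nabla\vartheta\,x^T,
\]
and the last matrix has norm at most $c_1/2$. If $|z|\le r_1$ and $|x+z|<r_0$, then $\vartheta(x)=1$. Hence A1.1 gives
\begin{equation}
\re\langle\partial_z\beta\,\xi,\xi\rangle\le
\begin{cases}-\frac12\delta|\xi|^2,&|z|\le r_1,\\ \Lambda|\xi|^2,&\text{all }z\text{ in the strip}.\end{cases}
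\label{e:jac}
\end{equation}

Let $\kappa=-\re\langle\beta,z\rangle/|z|^2$. By \eqref{e:jac}, $\kappa\ge\delta/2$ for $|z|\le r_1$. By \eqref{e:far}, $\kappa\ge c_1|z|^p/2$ for $|z|\ge r_1$. For $|\im z|\le\min(1,\eta_0/2)$ we also have
\[
\re V\le C|z|(1+|z|)^p .
\]
Indeed, $V$ vanishes for $x$ outside the support of $g$, and its last term has real part at most $C|\im z|^2$. So $N$ can be chosen large enough that, for all such $z$ and all real $x$,
\begin{equation}
\re V-\kappa(2+N|z|)\le-\delta,\qquad\text{and}\qquad N\kappa|z|\ge\Lambda\ \text{ if }|z|\ge r_1 .
\label{e:N}
\end{equation}

\emph{Contraction.} Fix $x$ and solve $\dot z_t=\beta(x,z_t)$ with $z_0=z\in\Omega$. Then $\frac d{dt}|z_t|=-\kappa|z_t|$. Apply \eqref{e:jac} on the segment from $\bar z_t$ to $z_t$. It shows that $|\im z_t|$ does not increase while $|z_t|\le r_1$, and otherwise grows at exponential rate at most $\Lambda$. By \eqref{e:N}, $|\im z_t|e^{N|z_t|}$ does not increase. The flow therefore exists for all $t\ge0$ and maps $\Omega$ holomorphically into itself.

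Define
\[
(U_tF)(z)=\exp\Bigl(\int_0^tV(x,z_s)\,ds\Bigr)F(z_t).
\]
The logarithmic derivative of $|z_t|^2e^{N|z_t|}$ is $-\kappa(2+N|z_t|)$, so \eqref{e:N} gives $\|U_tF\|\le e^{-\delta t}\|F\|$. The flow fixes the origin. Hence $U_t$ passes to the quotient $H_k$ with the same bound, and there it equals $e^{tB_x}$.
\end{proof}

\subsection{Local approximation of the semigroup}

Call $\clF\subset\clE$ \emph{normal} if it has two properties. Its members extend holomorphically to a common connected neighborhood of $\R^d$, where they have a common continuous majorant. On $\R^d$, each derivative has a bound $Ce^{C|x|}$ that is uniform over $\clF$.

Finite unions of normal families are normal, and $L\clF$ is normal when $\clF$ is. Part (ii) of the next lemma is a Runge-type approximation, proved by the usual duality.

\begin{lemma}
\label{t:runge}
Let $\clF$ be normal and $y\in\R^d$, and put $\mu_t(f)=P^tf(y)-P^tf(0)$.
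\begin{enumerate}
\item[(i)] For $0<r<\rho_*$, $\ \sup_{f\in\clF}\sup_te^{rt}|\mu_t(f)|<\infty$.
\item[(ii)] Given $t\ge0$, $R<\infty$ and $\eps>0$, there is a differential operator $T$, with smooth coefficients and no term of order zero, such that
\[
\|Tf-\mu_t(f)\|_{C^2(\{|x|\le R\})}\le\eps,\qquad f\in\clF .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarge $\clF$ to the set of all functions obeying the same bounds. It is convex and symmetric, and by Montel's theorem it is compact for locally uniform convergence. Its span is therefore a Banach space with unit ball $\clF$. Each $\mu_t$ is continuous on this compact set, by dominated convergence. Part (i) follows from the uniform boundedness principle.

For (ii), fix $x_0\in\R^d$ and $\eps'>0$. If all derivatives of $f\in\clF$ of positive order vanish at $x_0$, then $f$ is constant and $\mu_t(f)=0$. By compactness there is an $n$ such that $|\mu_t(f)|\le\eps'$ whenever $f\in\clF$ and its derivatives of orders $1,\dots,n$ vanish at $x_0$.

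By the Hahn--Banach theorem, the restriction of $\mu_t$ to the subspace defined by these conditions extends to a functional of norm at most $\eps'$. The difference between $\mu_t$ and this extension is a combination of those finitely many derivatives. Thus there is a polynomial $P_0$ without constant term such that
\[
|\mu_t(f)-P_0(\partial)f(x_0)|\le\eps',\qquad f\in\clF .
\]

Now replace $f$ in $P_0(\partial)f(x_0)$ by its Taylor polynomial of degree $n'$ about $x$. The result is a differential operator evaluated at $x$, with no term of order zero. As $n'\to\infty$ it converges to $P_0(\partial)f(x_0)$, uniformly over $\clF$ and over $x$ in a complex ball about $x_0$. It therefore converges in $C^2$ on a smaller real ball, whose radius does not depend on $\eps'$.

Cover $\{|x|\le R\}$ by finitely many such balls and patch with a partition of unity that is fixed in advance. Taking $\eps'$ small proves (ii).
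\end{proof}

The lemma will be applied to the family $\clF_R$ of functions obtained by inverting \eqref{e:F}:
\[
f(x+z)=e^{-z\cdot g(x)}\bigl(z\cdot u+F(z)\bigr),\qquad |x|\le R,\quad F\in H,\quad |u|+\|F\|\le1 .
\]
These functions are holomorphic on $\{|\im z|e^{N|z|}<\eta e^{-NR}\}$, and are bounded there by $C_Re^{3N|z|}$. Cauchy's estimate shows that $\clF_R$ is normal.

The derivatives of $f$ at $x$ of orders $1,\dots,k$ correspond to $(u,F)\in\R^d\times H_k$ by a triangular linear bijection. So any operator $e$ of order at most $k$ that annihilates constants is a linear function of $(u,F)$. If $|ef(x)|\le\eps$ for all $f\in\clF_R$, where $|x|\le R$, then the definition of the quotient norm gives
\begin{equation}
|ef(x)|\le\eps\,(|u|+\|F\|_k)\qquad\text{for \emph{every} smooth }f .
\label{e:quot}
\end{equation}

\subsection{Proof of Theorem~\ref{t:main}}
\label{s:proof}

Fix $\rho<\rho_1<\min(\delta,\rho_*)$ and put $s=(\rho_1-\rho)/3$. The parameters are chosen in the order given.

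\medskip\noindent\emph{Step 1: damping.}
Take any $\zeta\in C_c^\infty$ with $\zeta\ge0$ and $\zeta\ge\Lambda$ on $\{|x|\le r_0\}$. By A1, the symmetric part of $a'(x)-\zeta(x)I$ is at most $-\delta(x)I$. Here $\delta(x)=\delta$ for $|x|<r_0$, and $\delta(x)=\max(\delta,c_0|x|^p)$ otherwise. By Lemma~\ref{t:fast}, for all sufficiently small $\eps_1\in(0,1]$,
\begin{equation}
-\delta(x)|u|+\eps_1\|r(x,\cdot)\cdot u\|\le(-\delta+s)|u|\qquad\text{for all }x,u .
\label{e:eps1}
\end{equation}
Fix such an $\eps_1$.

\medskip\noindent\emph{Step 2: finite differences.}
Let $\zeta$ be supported in $\{|x|\le R_1\}$. The family $\clF_{R_1}$ is bounded in $C^2$ on compact sets. Difference quotients on a fine grid, patched by a partition of unity, give points $y_1,\dots,y_n$ and smooth $\R^d$-valued functions $E_i$ with
\[
\zeta(x)\Bigl|\nabla f(x)-\sum_iE_i(x)\bigl(f(y_i)-f(0)\bigr)\Bigr|\le\tfrac12s\eps_1,\qquad f\in\clF_{R_1}.
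\]
Choose $K\ge1$ such that $2\zeta\sum_i|E_i|\le sK$.

\medskip\noindent\emph{Step 3: a cutoff.}
Let $\Theta$ be smooth, convex and nonincreasing on $[0,\infty)$, with $\Theta(0)=1$ and $\Theta=0$ on $[1,\infty)$. For $\chi(x)=\Theta(|x|^2/R^2)$, convexity gives
\[
L\chi\ge R^{-2}\,\Theta'(|x|^2/R^2)\,\bigl(2x\cdot a(x)+\operatorname{tr}Q\bigr).
\]
The right side is nonnegative outside a fixed ball, and is $O(R^{-2})$ inside it. Take $R\ge R_1$ large enough that $L\chi\ge-s\chi$ everywhere and $\chi\ge\frac12$ on $\{|x|\le R_1\}$.

\medskip\noindent\emph{Step 4: a finite model of the semigroup.}
Put $m_i(t)=e^{\rho_1t}(P^tf(y_i)-P^tf(0))$. Define the vector
\[
\mu(f)=\bigl(m_i(j\tau):\ 0\le j\le j_*,\ 1\le i\le n\bigr).
\]
The entries of $\mu(Lf)$ are $m_i'(j\tau)-\rho_1m_i(j\tau)$. Let $\Pi$ replace the entry of index $j$ by that of index $j+1$, and the last entry by zero. The matrix $G=-\rho_1I+\tau^{-1}(\Pi-I)$ satisfies $\|e^{tG}\|_\infty\le e^{-\rho_1t}$, and
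\[
|\mu(Lf)-G\mu(f)|_\infty\le\max_i\Bigl(\tau\sup_t|m_i''(t)|+\tau^{-1}|m_i((j_*+1)\tau)|\Bigr).
\]
Apply Lemma~\ref{t:runge}(i) to $\clF_R\cup L\clF_R\cup L^2\clF_R$, with a rate between $\rho_1$ and $\rho_*$. Taking $\tau$ small and then $j_*$ large makes the right side as small as we wish, uniformly on $\clF_R$.

Next let $q=-\chi L\chi/(\chi^2+\eps')$. This function is smooth, and $q\le s$. As $\eps'\downarrow0$,
\[
L\chi+q\chi=\frac{\eps'L\chi}{\chi^2+\eps'}\to0
\]
uniformly, because $L\chi$ is continuous and vanishes where $\chi$ does. Hence
\begin{equation}
\chi\mu(Lf)-(L\chi)\mu(f)-(G+qI)\chi\mu(f)
\label{e:ideal}
\end{equation}
can be made arbitrarily small, uniformly in $x$ and in $f\in\clF_R$.

\medskip\noindent\emph{Step 5: localization.}
By Lemma~\ref{t:runge}(ii), there is a vector $T$ of differential operators that approximates $\mu$ in $C^2(\{|x|\le R\})$, uniformly on $\clF_R\cup L\clF_R$. Put $w=\chi Tf$, and define the differential operators
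\[
e_w=[w]-(G+qI)w,\qquad e_u=\zeta u-\frac\zeta\chi\sum_iE_iw_{0,i}.
\]
They annihilate constants, and vanish outside the balls of radii $R$ and $R_1$ respectively.

As the approximation improves, $e_w$ approaches \eqref{e:ideal} and $e_u$ approaches the error in Step~2. So we can arrange that $|e_w|_\infty\le s\eps_1/K$ on $\clF_R$ and $|e_u|\le s\eps_1$ on $\clF_{R_1}$. Let $k\ge2$ be any integer at least as large as the orders of $w$, $e_w$ and $e_u$. By \eqref{e:quot}, for all $x$,
\begin{equation}
|e_u|\le s\eps_1(|u|+\|F\|_k),\qquad K|e_w|_\infty\le s\eps_1(|u|+\|F\|_k).
\label{e:err}
\end{equation}

\medskip\noindent\emph{Step 6: closing the loop.}
Set $Df=(u,F,w)$. For every smooth $f$, the following identities are exact:
\begin{equation}
\begin{aligned}
[u]&=(a'^T-\zeta I)u+\frac\zeta\chi\sum_iE_iw_{0,i}+e_u(u,F),\\
[F]&=B_xF+r(x,\cdot)\cdot u,\\
[w]&=(G+qI)w+e_w(u,F).
\end{aligned}
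\label{e:sys}
\end{equation}
Their right sides, with $u,F,w$ regarded as independent variables, define $A(x)^T$. This proves \eqref{e:int}.

Take the norm
\[
\nu(u,F,w)=|u|+\eps_1\|F\|_k+K|w|_\infty .
\]
Fix $x$ and follow the linear system generated by $A(x)^T$. By Lemma~\ref{t:fast}, \eqref{e:eps1}, \eqref{e:err} and the choice of $K$, the upper right derivative of $\nu$ is at most
\[
(-\delta+3s)|u|+(-\delta+2s)\eps_1\|F\|_k+(-\rho_1+2s)K|w|_\infty\le-\rho\,\nu .
\]
This proves \eqref{e:con}. The remaining assertions hold because $g$ and $\chi$ have compact support, and $(u,F)$ determines the derivatives of orders $1,\dots,k$. \qed

\subsection{Proof of Theorem~\ref{t:oracle}}
\label{s:oracle}

First run the construction with $\eta$ less than half the width of the strip on which $c$ is holomorphic. The block $w$ and the constants $\eps_1,K$ do not depend on $k$. Since $N>1+\sup|g|$, it follows that $\nu(Dc(x))$ has a polynomial bound independent of $k$.

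By \eqref{e:FK}, the same is true of $\nu(Dh_\gamma(x))$, uniformly in $\gamma$. Cauchy's estimate on a polydisc in $\Omega$ then gives
\[
|\partial^\alpha h_\gamma(x)|\le C^{1+|\alpha|}\alpha!\,(1+|x|)^n\qquad\text{for all }|\alpha|\ge1 .
\]
Also $\pi(h_\gamma)=0$. So the functions $h_\gamma$ extend to a common strip with a common polynomial bound, and they form a normal family.

Run the construction again, with $\eta$ less than half the width of this new strip. For $f=h_\gamma$, the norms $\|\partial_{x_i}F(x,\cdot)\|$ now have a polynomial bound that does not depend on $\gamma$ or on the choices in Section~\ref{s:proof}. By \eqref{e:Sigma}, it suffices to make $\bar\varphi^T(Dh_\gamma)'$ small in $L^2$, uniformly in $\gamma$.

Split a column of $\bar\varphi$ into blocks $(\varphi_u,\varphi_F,\varphi_w)$. The bound \eqref{e:Psi} reads
\[
|\varphi_u|\le\Psi,\qquad\|\varphi_F\|_k^*\le\eps_1\Psi,\qquad|\varphi_w|_1\le K\Psi .
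\]
The contribution of $\varphi_F$ is therefore small when $\eps_1$ is small.

Transposing \eqref{e:sys} gives $\dot\varphi_u=(a'-\zeta I-\gamma I)\varphi_u+\xi$. Here $|\xi|\le C(1+|X|)^p\Psi+|\nabla\psi|$, with $C$ independent of the choices in Section~\ref{s:proof}. Since $\E\frac d{dt}|\varphi_u|^2=0$ in steady state, we obtain $\E[\zeta(X)|\varphi_u|^2]\le C$. Choose $\zeta\ge n$ on $\{|x|\le n\}$ in Step~1. Then
\[
\E|\varphi_u|^2\le C/n+\E[\Psi^2\mathbf 1\{|X|>n\}]\to0\qquad\text{as }n\to\infty.
\]
Because $|\varphi_u|\le\Psi$, the Cauchy--Schwarz inequality shows that $\E[|\varphi_u|^2|\nabla^2h_\gamma|^2]$ is small too.

Finally, $\nabla w=(\nabla\chi)\,Th_\gamma+\chi\nabla Th_\gamma$ entry by entry. By Lemma~\ref{t:runge}(i), $|\mu(h_\gamma)|_\infty$ has a bound that depends on the points $y_i$, but not on $R$, $\tau$, $j_*$ or $\gamma$. Moreover $|\nabla\chi|\le C/R$, and $R$ is chosen after $K$ and the $y_i$. Take $R$ large, and add $\{h_\gamma\}$ to the family used in Step~5. Then $K|\nabla w|_\infty$ is uniformly small, which controls the contribution of $\varphi_w$. \qed

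\subsection{Extensions}
\label{s:ext}

\subsubsection*{Smooth drifts}

Let $\mathcal V$ be the set of smooth drifts such that each derivative of positive order is bounded, and the symmetric part of $a'$ is uniformly negative outside some ball. Give $\mathcal V$ the topology of uniform convergence of the drift and of each derivative.

\begin{proposition}
\label{t:generic}
If $Q>0$, then every drift in an open dense subset of $\mathcal V$ has a contracting pair.
\end{proposition}

\begin{proof}
Convolutions of $a\in\mathcal V$ with narrow Gaussians converge to $a$ in $\mathcal V$. Each is entire, with first and second derivatives bounded on strips. On a thin enough strip it satisfies A1 with $p=0$, and hence A2. Let $(D,A)$ be a pair of order $k$ for such a drift, from Theorem~\ref{t:main}.

Adding a field $v$ to the drift changes $[D]$ by $D(v\cdot\nabla)-(v\cdot\nabla)D$. This operator annihilates constants, has order at most $k$, and has coefficients $O(\|v\|_{C^k})$. It therefore equals $A_1^TD$ with $\sup_x\|A_1(x)\|\le C\|v\|_{C^k}$. For small $v$, the pair $(D,A+A_1)$ is contracting with rate $\rho/2$.
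\end{proof}

\subsubsection*{Other state spaces}

A spectral gap alone is not enough. Suppose that Brownian motion on the circle had a contracting pair. It would lift to a pair on $\R$ with periodic coefficients. For $f(x)=x$ we have $P^tf=f$, and $Df$ is bounded and nonzero, which contradicts \eqref{e:FK}. Topological obstructions of this kind are known for stable stochastic flows \cite{ER}.

\section{Example: a double well}
\label{s:ex}

Take $d=1$, $\sigma=1$ and $0<\lambda<\frac12$. Let $a$ be the odd solution of
\[
a'=a^2-x^2+1-2\lambda,\qquad a(0)=0 .
\]
This bistable model is a Darboux transform of the Ornstein--Uhlenbeck process \cite{HZ}. The operators below come from Crum's construction \cite{Crum}, and are verified directly.

The functions $g=x+a$ and $\tilde g=x-a$ satisfy
\[
g'=2-2\lambda-g\tilde g,\qquad \tilde g'=2\lambda+g\tilde g .
\]
Both are therefore positive for $x>0$. Thus $a$ is defined on $\R$, with $|a|\le|x|$ and $a'\le1-2\lambda$. Since $\tilde g\ge2\lambda x$ for $x>0$, the function $g$ is bounded. Then $\tilde g/x\to2$, and the equation for $g$ gives $xg\to1-\lambda$. Hence $\omega=\exp\int_0^xg$ satisfies $\omega\ge1$ and $\omega=|x|^{1-\lambda+o(1)}$, so that $g\omega$ is bounded.

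\subsubsection*{First order}

For $\phi\in C_c^\infty$ with $\int\phi^2dx=1$, the Feynman--Kac formula and the spectral theorem for $L+2a'$ in $L^2(\pi)$ give
\[
\E_\pi[\clS_0(t)^2]\ge c_\phi\exp\Bigl(\frac t2\int\bigl[(3a'-a^2)\phi^2-\phi'^2\bigr]dx\Bigr),\qquad c_\phi>0 .
\]
As $\lambda\downarrow0$, $a(x)\to x$ in $C^1$ on compact sets. For $\phi$ close to a multiple of $e^{-x^2/2}$, the exponent is then close to $t$. So $\E_\pi[\clS_0(t)^2]$ grows exponentially for all small $\lambda$.

Take $\psi(x)=x$ and $\gamma=0$. Because $a'\le1$, the stationary first-order eligibility vector satisfies
\[
\varphi(0)=\int_0^\infty\exp\Bigl(\int_{-s}^0a'(X(r))\,dr\Bigr)ds\ge e^{-1}\exp\Bigl(\int_{-t}^0a'(X(r))\,dr\Bigr),\qquad t\ge1 .
\]
Its second moment is therefore infinite.

\subsubsection*{Second order}

Using $a''=2aa'-2x$, one checks that \eqref{e:int} holds with
\[
Df=\begin{pmatrix}f'\\ \omega f'\\ f''+gf'\end{pmatrix},\qquad
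A^T=\begin{pmatrix}a'-1&1/\omega&0\\0&-\lambda&-g\omega\\0&0&a'-1\end{pmatrix}.
\]
The matrix is triangular, its off-diagonal entries are bounded, and $a'-1\le-2\lambda$. Hence $\|\clS(t)\|\le Ce^{-\lambda t}$ on every path. For $\psi(x)=x$, the eligibility vector in \eqref{e:alg} is bounded by a constant.

The rate $\lambda$ is optimal, because the odd primitive of $1/\omega$ is an eigenfunction of $L$ with eigenvalue $-\lambda$.

\section{Conclusions}
\label{s:end}

For the diffusions of Assumption A1, geometric ergodicity in the sense of A2 is equivalent to pathwise contraction of a finite-dimensional sensitivity process. Once higher derivatives of the cost are allowed, differential TD learning for these models needs no hypothesis on Lyapunov exponents.

The main open question is how large the order must be. A practical question follows from it. The identity \eqref{e:int} and the stability condition \eqref{e:con} are both pointwise in $x$, so a proposed pair can be checked without knowing the semigroup. It would be useful to have an efficient search for pairs of low order.

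\begin{thebibliography}{99}\small

\bibitem{ABJ} M. Arnaudon, M. Bonnefont and A. Joulin, Intertwinings and generalized Brascamp--Lieb inequalities, arXiv:1602.03836.

\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang, Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below, \emph{Bull. Sci. Math.} 130, 2006.

\bibitem{AJLR} R. Assaraf, B. Jourdain, T. Leli\`evre and R. Roux, Computation of sensitivities for the invariant measure of a parameter dependent diffusion, arXiv:1509.01348.

\bibitem{BE} D. Bakry and M. \'Emery, Diffusions hypercontractives, \emph{S\'eminaire de Probabilit\'es XIX}, 1985.

\bibitem{BJ} M. Bonnefont and A. Joulin, A note on eigenvalues estimates for one-dimensional diffusion operators, arXiv:1906.02496.

\bibitem{CW} M.-F. Chen and F.-Y. Wang, Estimation of spectral gap for elliptic operators, \emph{Trans. Amer. Math. Soc.} 349, 1997.

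\bibitem{Crum} M. M. Crum, Associated Sturm--Liouville systems, \emph{Quart. J. Math.} 6, 1955.

\bibitem{DM} A. M. Devraj and S. P. Meyn, Differential TD learning for value function approximation, arXiv:1604.01828.

\bibitem{DKM1} A. M. Devraj, I. Kontoyiannis and S. P. Meyn, Differential temporal difference learning, \emph{IEEE Trans. Automat. Control} 66, 2021.

\bibitem{DKM2} A. M. Devraj, I. Kontoyiannis and S. P. Meyn, Geometric ergodicity in a weighted Sobolev space, \emph{Ann. Probab.} 48, 2020.

\bibitem{DMT} D. Down, S. P. Meyn and R. L. Tweedie, Exponential and uniform ergodicity of Markov processes, \emph{Ann. Probab.} 23, 1995.

\bibitem{ER} K. D. Elworthy and S. Rosenberg, Homotopy and homology vanishing theorems and the stability of stochastic flows, \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem{FG} W. Fang and M. Giles, Importance sampling for pathwise sensitivity of stochastic chaotic systems, arXiv:2005.12160.

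\bibitem{HM} M. Hairer and J. C. Mattingly, Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations, \emph{Ann. Probab.} 36, 2008.

\bibitem{HZ} M.-O. Hongler and W. M. Zheng, Exact solution for the diffusion in bistable potentials, \emph{J. Stat. Phys.} 29, 1982.

\bibitem{M1} P. Monmarch\'e, Generalized $\Gamma$ calculus and application to interacting particles on a graph, arXiv:1510.05936.

\bibitem{M2} P. Monmarch\'e, Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity, arXiv:2603.00773.

\bibitem{Ni} A. Ni, Path-kernel method for differentiating unstable diffusions, arXiv:2503.00718.

\bibitem{U} Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity, arXiv:2612.47142.

\end{thebibliography}

\end{document}
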